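# The price of unlabeled data in the stabilization of unknown switched linear systems with average dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of stabilizing a discrete-time switched linear system whose modes are unknown and have not been measured in advance. We consider $p$ modes, $n$ states, $n$ inputs, a known noise bound, and a fixed average dwell-time condition with integer dwell time at least 3 and integer chatter bound at least 4. The system matrices, and the overshoot achievable with knowledge of them, are bounded by $\gamma=K^n$ for a large constant $K$. We ask for the smallest overshoot $\gamma^E$ that one deterministic controller guarantees for all such systems, at a fixed slower decay rate. For fixed $p$, we find three regimes. If the active mode is reported, $E$ is of order $n$. If only the switching instants are reported and $p\ge6$, the order of $E$ lies between $n^{p-5}$ and $n^p$. If nothing is reported and $p\ge3$, then $E=2^{n^{1+o(1)}}$, so the optimal overshoot is doubly exponential. The hard systems in the last case have three nilpotent modes, two of them known, and each system is stabilized by a static linear gain. The exponent is polynomial again if the input matrices are uniformly separated, or if the model-based controllers tolerate a fixed margin in the dwell-time condition.

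## I. Introduction

A controller for an unknown switched system has two things to learn: what each mode does, and which mode is active. Either task is much easier once the other is solved. Data-driven designs therefore often separate them by first recording each mode in isolation. Such labeled measurements may be unavailable, for instance when the modes represent faults. The controller must then sort its measurements while it uses them, and the state can grow in the meantime. We determine how large this growth is in the worst case, and how it depends on what is reported about the switching signal.

*Literature review:* Our starting point is the work of Eising, Liu, Martínez and Cortés [1]. They use labeled offline data to design a controller that alternates between mode detection and stabilization. They treat two scenarios, in which the switching instants are known or unknown. They also raise the possibility of replacing the labels by clustering and of learning the modes from online data. Controllers that need no labeled data are proposed in [2], [3] for sufficiently slow switching. The work [4] bounds the state in terms of the total variation of the system matrices.

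That a search over candidate models eventually succeeds is a classical principle of adaptive control [5], [6], see also [7] for a recent discrete-time treatment and [8] for finite-time bounds with finitely many candidates. The closest general framework is [9], which combines model-based controllers with a selection of consistent models. For nonconvex sets of consistent models, its guarantees involve packing numbers, which in our setting are $\gamma^{O(pn(n+m))}$ for $m$ inputs. On the negative side, [10] shows that controlling one unknown linear system incurs a cost exponential in its dimension. These results do not say what mode labels or switching instants are worth.

Our proofs borrow several ideas. Multiplying residuals to eliminate an unknown label comes from algebraic identification [11]. We count refuted models with the triangular criterion of combinatorics [12], in the spirit of the eluder dimension [13]. Encoding labeled graphs in matrix products is standard in complexity results [14], as are adversaries that give up one candidate per query [15]. Small perturbations are used to learn piecewise affine systems in [16].

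*Statement of contributions:* We consider all switched systems that can be stabilized with overshoot $\gamma$ when their matrices are known. We write $\gamma^E$ for the best overshoot when the matrices are unknown. In view of [5], [6], [9], one expects $E$ to be finite, and our contribution is to determine its size. For a fixed number of modes and in the setting of the abstract, Theorem V.1 gives the following bounds, up to constant factors.

| Reported to the controller | Lower bound on $E$ | Upper bound on $E$ |
|---|---|---|
| the active mode | $n$ | $n$ |
| the switching instants ($p\ge6$) | $n^{p-5}$ | $n^{p}$ |
| nothing ($p\ge3$) | $2^{\Omega(n/\log n)}$ | $2^{O(n)}$ |

Thus the two scenarios of [1] are separated by a full exponential once the labeled data are removed. The lower bounds hold without noise and for unlimited computation and memory, so no clustering method avoids them. They use systems whose model-based overshoot is itself exponential in $n$. The upper bounds hold for all $n,m,p$ and $\gamma\ge2$, with bounded noise, and come from one controller with bounded memory. We make no claim about its computational cost. Finally, we give two conditions under which the exponent for hidden switching is polynomial.

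## II. Problem formulation

Consider the switched linear system

$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t)+w(t),\tag{1}$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, switching signal $\sigma:\mathbb N\to\{1,\dots,p\}$, and noise satisfying $\|w(t)\|\le q$ for a known $q\ge0$. Norms are Euclidean or induced by the Euclidean norm. We write $d=n+m$, $z=(x,u)$ and $\Theta_i=[A_i\ \ B_i]$, and call $\Theta=(\Theta_1,\dots,\Theta_p)$ a *model*.

Given $\tau>0$ and $N_0\ge1$, a *schedule* is a set $\mathbb T$ of positive integers that satisfies the average dwell-time condition [17]

$$|\mathbb T\cap[t_a,t_b]|\le N_0+\frac{t_b-t_a}{\tau}\qquad\text{for all }t_a\le t_b.\tag{2}$$

A signal $\sigma$ is *admissible*, written $\sigma\in\mathcal S(\tau,N_0)$, if some schedule contains every $t$ with $\sigma(t)\ne\sigma(t-1)$. Admissibility is preserved when the time origin is moved forward. We distinguish three *information patterns*. At time $t$, the controller knows $x(0),\dots,x(t)$ and, in addition:

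- *labeled switching* ($\mathrm{lab}$): the modes $\sigma(0),\dots,\sigma(t)$;
- *announced switching* ($\mathrm{ann}$): the set $\mathbb T\cap[0,t]$, where $\mathbb T$ is a schedule containing all switches;
- *hidden switching* ($\mathrm{hid}$): nothing.

The mode need not change at an announced instant, although it does in our lower bound. A *controller* is any deterministic map from this information to $u(t)$.

**Definition II.1 (Stabilizability with a given overshoot).** A set $\mathcal F$ of models is *$(\Gamma,\zeta)$-stabilizable* in an information pattern if, for every $q\ge0$, there is one controller such that

$$\|z(t)\|\le\Gamma\big(\zeta^t\|x(0)\|+q\big)\qquad\text{for all }t\in\mathbb N,\tag{3}$$

for all models in $\mathcal F$, all admissible switching, all initial states, and all noise bounded by $q$.

Fix $0<\lambda<\zeta<1$. For $\gamma\ge2$ and a pattern $\bullet$, let $\mathcal F_\bullet(\gamma)$ consist of the models $\Theta$ such that $\max_i\|\Theta_i\|\le\gamma$ and $\{\Theta\}$ is $(\gamma,\lambda)$-stabilizable in that pattern. Apart from the norm bound, this only asks that the problem be solvable when the model is known. Since side information can be ignored, $\mathcal F_{\rm hid}(\gamma)$ is contained in the other two classes.

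**Problem 1 (Price of an unknown model).** Let $\Gamma_\bullet$ be the infimum of all $\Gamma$ such that $\mathcal F_\bullet(\gamma)$ is $(\Gamma,\zeta)$-stabilizable in the pattern $\bullet$. Determine the exponent $E_\bullet=\ln\Gamma_\bullet/\ln\gamma$.

Section III bounds these exponents from above, Section IV bounds them from below, and Section V combines the results. Throughout, $C$ denotes a constant that depends only on $\lambda,\zeta,\tau,N_0$ and may change between occurrences.

## III. Stabilization via refutation of models

Let the true model belong to a known set $\mathcal F\subseteq\mathcal F_\bullet(\gamma)$. This set may encode offline data, labeled or not, and may also be the whole class.

### A. Controller design

A *record* consists of the states, inputs and side information on a time interval. Its *samples* are the pairs $(z(t),x(t+1))$. A mode $\Theta_i$ *fits* a set of samples $(z,y)$ *within* $\epsilon$ if $\|y-\Theta_iz\|\le\epsilon$ for each of them.

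**Definition III.1 (Explanation of a record).** A model *explains* a record *within* $\epsilon$ if there is an admissible signal, compatible with the side information, that assigns to each sample a mode fitting it within $\epsilon$.

Define

$$H=\Big\lceil\frac{\ln 2\gamma}{\ln(\zeta/\lambda)}\Big\rceil,\qquad\delta=\frac{\zeta^H}{4\gamma},\qquad M=3\gamma^2\zeta^{-H},$$

so that $\gamma(\lambda^H+2\delta)\le\zeta^H$. The controller has one more parameter $\eta\in(0,\delta]$, chosen below.

> *Informal description:* The controller adopts a model and uses its model-based controller for at most $H$ steps. If the resulting data contradict the model, they are stored, and all later models must explain them. The controller never commits to a labeling of the stored data.

**Algorithm 1 (Online controller without initialization).** Start with no stored records and repeat the following *episode*, where $t_0$ is the current time.

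1. Set $R=\max\{\|x(t_0)\|,q/\eta\}$.
2. Choose $\hat\Theta\in\mathcal F$ that explains every stored record within $q$.
3. Run a fresh copy of the model-based controller of $\hat\Theta$ for the noise bound $2\delta R$.
4. After each step, check whether $\hat\Theta$ explains the record of this episode within $\delta R$. If not, call the episode *refuted*, store its record, and end it. Otherwise, end it after $H$ steps.

Step 2 is always possible, since the true model qualifies.

### B. Stability analysis of the closed-loop system

**Lemma III.2 (From refutations to overshoot).** *Every sample of an episode satisfies $\|z(t)\|\le2\gamma R$ and $\|x(t+1)\|\le3\gamma^2R$. If at most $D$ episodes are refuted, then (3) holds with $\Gamma=M^{D+1}/\eta$. Both statements remain true if a perturbation of norm at most $\delta R/\gamma$ is added to each input.*

*Proof.* As long as the check in Step 4 succeeds, the states and unperturbed inputs form a closed-loop trajectory of $\hat\Theta$, with admissible switching and noise bounded by $2\delta R$. Hence

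$$\|z(t)\|\le\gamma(1+2\delta)R+\delta R/\gamma\le2\gamma R,$$

and (1) gives $\|x(t+1)\|\le2\gamma^2R+q\le3\gamma^2R$. An episode that is not refuted ends with $\|x(t_0+H)\|\le\gamma(\lambda^H+2\delta)R\le\zeta^HR$.

Let $\rho(t)=\max\{\zeta^t\|x(0)\|,q/\eta\}$, and note that $\rho(t+j)\ge\zeta^j\rho(t)$. By induction, an episode that starts after $f$ refutations has $R\le M^f\rho(t_0)$. Therefore $\|z(t)\|\le2\gamma M^D\rho(t_0)\le M^{D+1}\rho(t)$. ∎

Counting the refutations requires two known facts, whose short proofs we include. The first is due to Bang [18].

**Lemma III.3 (Avoiding several slabs).** *Given vectors $r_1,\dots,r_N$ and scalars $c_1,\dots,c_N$, there is $e$ with $\|e\|\le1$ and $|r_j^\top e+c_j|\ge\|r_j\|/N$ for all $j$.*

*Proof.* After discarding zero vectors and scaling, assume $\|r_j\|=1$. Choose signs $\epsilon_j$ that maximize $\|v\|^2+2N\sum_j\epsilon_jc_j$, where $v=\sum_j\epsilon_jr_j$. Flipping one sign does not increase this quantity, so $\epsilon_j(r_j^\top v+Nc_j)\ge1$. Take $e=v/N$. ∎

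**Lemma III.4 (Approximate triangular criterion).** *Let $f_1,\dots,f_{D+1}$ belong to a space of real functions of dimension at most $D$. Let $\theta>0$, and let $X_1,\dots,X_{D+1}$ be points with $|f_k(X_l)|\le1$ and $|f_k(X_k)|\ge\theta$ for all $k,l$. Then $|f_k(X_l)|>\theta^{D+1}/(D+1)!$ for some $k<l$.*

*Proof.* The determinant of $[f_k(X_l)]$ vanishes. The diagonal term of its expansion has modulus at least $\theta^{D+1}$. Each of the other $(D+1)!-1$ terms has a factor with $k<l$. ∎

**Theorem III.5 (Upper bounds on the overshoot).** *Define $D$ and $\kappa$ by*

| Pattern | $D$ | $\kappa$ |
|---|---|---|
| $\mathrm{lab}$ | $pd+1$ | $1$ |
| $\mathrm{ann}$ | $\binom{d+p}{p}$ | $p$ |
| $\mathrm{hid}$ | $\binom{d+H}{d}^p$ | $pH$ |

*For a suitable $\eta$, Algorithm 1 has at most $D$ refuted episodes and achieves (3) for all models in $\mathcal F$, with*

$$\ln\Gamma\le C\kappa D\ln(\gamma D).\tag{4}$$

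*Proof.* Set

$$\theta_0=\frac{\delta}{5\gamma^2\sqrt H\,p\kappa(D+1)},\qquad\eta=\frac{\theta_0^{\kappa(D+1)}}{(D+1)!}.$$

Suppose that $D+1$ episodes are refuted, with models $\Theta^1,\dots,\Theta^{D+1}$ in order of time. Divide each record by its value of $R$, which is positive because an episode with $R=0$ is not refuted. Then $\Theta^k$ does not explain record $k$ within $\delta$, while every $\Theta^l$ with $l>k$ explains it within $\eta$. By Lemma III.2, every residual $y-\Theta_iz$ with $\Theta\in\mathcal F$ has norm at most $5\gamma^2$.

*Witnesses.* For each record $k$, we list at most $\kappa$ pairs $(I,i)$, each consisting of a block of samples and a mode index, such that:

- (a) $\Theta^k_i$ does not fit $I$ within $\delta$;
- (b) every admissible signal compatible with the side information equals $i$ throughout $I$ for at least one listed pair.

For labeled switching, take one sample that is not fitted within $\delta$, together with its label.

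For announced switching, the announcements cut the record into blocks, and any choice of one mode per block is admissible. Hence no mode of $\Theta^k$ fits some block $I$ within $\delta$. List $(I,1),\dots,(I,p)$.

For hidden switching, list all pairs of a single sample and a mode that satisfy (a). An admissible signal avoiding all of them would explain the record within $\delta$, so (b) holds.

*Polynomials.* Let the columns of $Z_I$ and $Y_I$ be the samples in $I$. Apply Lemma III.3 to one residual of norm greater than $\delta$ from each listed pair of each record. This gives a single $e$, with $\|e\|\le1$, such that

$$\|e^\top(Y_I-\Theta^k_iZ_I)\|\ge\frac{\delta}{\kappa(D+1)}$$

for every $k$ and every pair listed for record $k$. Each block occurs in at most $p$ of these rows. Applying Lemma III.3 to them gives a vector $g_I$, with $\|g_I\|\le1$, whose product with each row has modulus at least $\delta/(p\kappa(D+1))$. Define

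$$f_k(\Theta)=\prod_{(I,i)\text{ listed for }k}\frac{e^\top(Y_I-\Theta_iZ_I)g_I}{5\gamma^2\sqrt H}.$$

Every factor has modulus at most one on $\mathcal F$, and $|f_k(\Theta^k)|\ge\theta_0^\kappa$. By (b), $|f_k(\Theta^l)|\le\eta$ for $l>k$.

*Dimension.* Each $f_k$ is a polynomial in the rows $\vartheta_i=e^\top\Theta_i$, which have length $d$. For labeled switching it is affine. For hidden switching it has degree at most $H$ in each row. For announced switching it has the form $\prod_{i=1}^p(a_0-\vartheta_ia)$. This is homogeneous of degree $p$ in $(a_0,a)\in\mathbb R^{d+1}$, and hence a linear combination of $\binom{d+p}{p}$ functions of $\Theta$ that do not depend on $k$.

In each case the $f_k$ lie in a space of dimension at most $D$, which contradicts Lemma III.4. Finally, (4) follows from Lemma III.2, since $H\le C\ln\gamma$, $\zeta^{-H}\le\gamma^C$ and $p\le D$. ∎

In particular, the controller stores at most $(D+1)H$ samples, regardless of the running time and the initial state.

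## IV. Lower bounds on the overshoot

We say that a set of models *forces growth* $G$ in a pattern if, for every controller, some model in the set and some admissible switching produce a noiseless trajectory with $\|x(t)\|\ge G\|x(0)\|>0$ for some $t$. Then (3) requires $\Gamma\ge G$. Throughout this section, $g\ge2$ is a real parameter.

### A. Labeled switching

Here it suffices to apply an adversary of the kind used in [10] once to each mode.

**Lemma IV.1 (Lower bound for labeled switching).** *If $m=n\ge\tau$, then $\mathcal F_{\rm lab}(2g\sqrt n)$ forces growth $g^{pn}$ under labeled switching.*

*Proof.* The class contains all models with $B_i=I$ and $\|A_i\|\le g\sqrt n$, since $u=-A_{\sigma(t)}x$ gives $x(t+1)=w(t)$. Activate the modes in turn, each for $n$ steps, and define the active matrix $A$ along the way.

Suppose that the mode started at $t_0$, that $x(t_0),\dots,x(t_0+j)$ are linearly independent, and that $A$ is defined on the span of the first $j$ of them. Let $o$ be the component of $x(t_0+j)$ orthogonal to that span. The next state is $Ao+c$, where $c$ is already determined. Choose a unit vector $e$ with $e^\top c\ge0$, orthogonal to all $j+1$ states if $j<n-1$, and set $Ao=g\|o\|e$. Then $e^\top x(t_0+j+1)\ge g\|o\|$.

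By induction, $\|x(t_0+n)\|\ge g^n\|x(t_0)\|$. The resulting $A$ has Frobenius norm $g\sqrt n$. ∎

### B. Hidden switching

In the next construction, the input steers the state through $k$ binary forks per cycle. If every choice is correct, the state survives only under switching slightly faster than (2) allows. One wrong choice lets the signal omit a switch without affecting the trajectory. The controller may infer that it made a mistake, but not where.

**Theorem IV.2 (Lower bound for hidden switching).** *Let $\tau\ge2$, $N_0\ge4$ and $k\ge2$ be integers, and let $h=\lceil\log_22k\rceil$. There are $2^k$ models with three modes, $m=k$ inputs and $n\le4\tau k(h+1)$ states such that:*

*(i) all entries lie in $\{0,\pm1,g\}$, all state matrices are nilpotent, and the models differ in only one state matrix;*

*(ii) each model belongs to $\mathcal F_{\rm hid}(C^ng^C)$, with a static linear gain as its controller;*

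*(iii) the set forces growth $g^{2^k-1}$ under hidden switching.*

*Proof.* Name the modes $\ast,0,1$. We write signals as words, with powers denoting repetition. A *run* is a maximal constant subword.

*Construction.* Assign to each $(j,b)\in\{1,\dots,k\}\times\{\pm1\}$ a different concatenation $c_{j,b}$ of $h$ blocks, each equal to $0^\tau1^\tau$ or $0^{\tau-1}1^{\tau+1}$. Define

$$\omega_{j,b}=\begin{cases}\ast\,c_{j,b}\,1^{2\tau-2}\,0,&j<k,\\ \ast\,c_{j,b}\,1^{\tau-2}\,0,&j=k.\end{cases}$$

Each of these words has $2h+2$ runs. Its length is $\tau(2h+2)$ for $j<k$ and $\tau(2h+1)$ for $j=k$. A *frame* $\omega_{1,b_1}\cdots\omega_{k,b_k}$ therefore has

$$T=\tau\big(k(2h+2)-1\big)\ \text{letters and}\ \ T/\tau+1\ \text{runs}.\tag{5}$$

Form a directed graph with *hubs* $1,\dots,k$, ordered cyclically. For each $(j,b)$, join hub $j$ to hub $j+1$ by a path with its own interior vertices, and label its edges by the letters of $\omega_{j,b}$. Its first edge has weight $g_j$, where $g_1=g$ and $g_j=1$ for $j>1$. All other weights are one.

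The models are indexed by $s\in\{\pm1\}^k$. In model $s$, the last edge of each path $(j,-s_j)$ carries the label $1$ in addition to the label $0$.

The state has one coordinate per vertex, so $T\le n\le2T$. The matrix $A_a$ moves values along the edges that carry the label $a$, multiplies them by the weights, and discards all other values. We set $B_0=B_1=0$. The matrix $B_\ast$ adds $bu_j$ to the first interior vertex of each path $(j,b)$. Only $A_1$ depends on $s$, and no cycle of the graph carries a single label throughout. This proves (i).

*A stabilizing gain.* Let $x_j$ be the value at hub $j$, and apply $u_j=s_jg_jx_j$. In closed loop, the first edge of path $(j,s_j)$ has weight $2g_j$, and that of path $(j,-s_j)$ has weight zero. Each vertex is left with one outgoing edge. A product of closed-loop matrices thus moves a basis vector along a unique walk, and annihilates it as soon as a letter is not a label of the next edge.

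The walk reaches a hub within $T$ steps. From then on it uses only the paths $(j,s_j)$, whose edges have one label each. By (5), surviving $F$ further laps takes $FT/\tau+F-1$ switches within $FT$ steps. Condition (2) then gives $F\le N_0+1$.

Hence all admissible products of length $T^*=(N_0+3)T$ vanish. Shorter products have norm at most $G=\sqrt n(2^kg)^{N_0+3}$. It follows that

$$\|x(t)\|\le G\big(\lambda^{t-T^*}\|x(0)\|+T^*q\big).$$

Since $\|u\|\le g\|x\|$ and $k\le T\le n$, this proves (ii).

*A reference trajectory.* Fix a controller and start from the basis vector of hub 1. Apply $2^k-1$ frames, for now disregarding (2). When word $j$ begins, the controller chooses $u$ and the letter $\ast$ acts. Choose $b$ such that $|g_jx_j+bu_j|\ge g_j|x_j|$, and complete the word $\omega_{j,b}$.

Suppose that the state is supported on hub $j$ when the word begins. After the letter $\ast$, it is supported on the first interior vertices of the paths. The input has no effect during the rest of the word. The codes are distinct and of equal length, so reading $c_{j,b}$ erases every path except $(j,b)$ before any other value reaches a last interior vertex. The state therefore ends the word supported on hub $j+1$.

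The only last edge that acts on a nonzero value is that of path $(j,b)$, under the letter $0$. Thus the reference trajectory does not depend on $s$. The value at hub 1 grows in modulus by at least a factor $g$ per frame.

*An admissible signal with the same trajectory.* The frames use at most $2^k-1$ sign vectors $(b_1,\dots,b_k)$. Choose $s$ different from all of them. In each frame, select one $j$ with $b_j=-s_j$, and replace the last letter of $\omega_{j,b_j}$ by $1$. In model $s$, this leaves the trajectory unchanged. It also removes one run from each frame. Keep the signal constant after the last frame.

It remains to verify (2). The $i$th run of a word starts between $(i-2)\tau$ and $i\tau$ steps after the word does. In the modified signal, a word preceded by $N$ runs starts at time $N\tau$ or $(N+1)\tau$. Hence the $i$th run of the whole signal starts in $[(i-2)\tau,(i+1)\tau]$. If $N'$ runs start in $[t_a,t_b]$, then $t_b-t_a\ge(N'-4)\tau$. This is (2) with $N_0=4$, which proves (iii). ∎

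For $g=2$, all entries belong to $\{0,\pm1,2\}$ and a linear gain achieves overshoot $C^n$. Yet not knowing $2k$ binary entries of one matrix forces an overshoot of $2^{2^k-1}$, where $k$ is of order $n/\log n$.

**Remark IV.3 (Unlabeled offline data).** Suppose that the designer may first run experiments from the zero state, with arbitrary inputs and hidden switching, for a total of $F$ complete frames. The same adversary can answer these experiments, at the cost of at most $F$ sign vectors. The forced growth is then still $g^{2^k-1-F}$. Unlabeled experiments of this kind must therefore be exponentially long to avoid a doubly exponential overshoot. •

### C. Announced switching

Announcements reveal the omitted switch, so they defeat the previous construction. A different obstruction remains. Telling one mode from the others may require a particular state, which the input cannot produce directly and which has to be found by trial.

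**Theorem IV.4 (Lower bound for announced switching).** *Let $\tau\ge3$, $N_0\ge1$, $k\ge1$ and $\ell\ge2$ be integers. There are $\ell^k$ models with*

$$p=k+5,\qquad n=(2\tau+1)k\ell+2\tau+3,\qquad m=k\ell+1,$$

*that belong to $\mathcal F_{\rm hid}(C^ng^C)$ and force growth $g^{\ell^k-1}$ under announced switching.*

The proof is given in Appendix A.

## V. The price of an unknown model

### A. Comparison of the information patterns

**Theorem V.1 (Three regimes of the optimal overshoot).** *Fix $0<\lambda<\zeta<1$ and integers $\tau\ge3$, $N_0\ge4$, $p\ge1$. For every sufficiently large constant $K$, there are $c_1,c_2>0$ such that the following holds for $m=n$, $\gamma=K^n$ and all sufficiently large $n$:*

$$\begin{aligned}
c_1n&\le E_{\rm lab}\le c_2n,\\
c_1n^{p-5}&\le E_{\rm ann}\le c_2n^{p}&&\text{if }p\ge6,\\
2^{c_1n/\ln n}&\le E_{\rm hid}\le2^{c_2n}&&\text{if }p\ge3.
\end{aligned}$$

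*Proof.* We have $d=2n$ and $H=O(n)$. The three values of $D$ in Theorem III.5 are thus $O(n)$, $O(n^p)$ and $2^{O(n)}$. In each case $\ln D=O(\ln\gamma)$, so (4) gives the upper bounds.

The first lower bound is Lemma IV.1 with $g=\gamma/(2\sqrt n)$.

For the other two, pad the models with zero rows, zero columns and zero modes to reach the prescribed $n,m,p$. This affects neither the forced growth nor, up to the constant, the stability estimates. Let $C$ be a common constant for the padded models of Theorems IV.2 and IV.4. Take $K\ge\max\{2,C^2\}$ and $g=\gamma^{1/(2C)}$, so that $C^ng^C\le\gamma$, and $g\ge2$ for large $n$.

Theorem IV.4 with $k=p-5$ and $\ell=\lfloor(n-2\tau-3)/((2\tau+1)k)\rfloor$ gives $E_{\rm ann}\ge(\ell^k-1)/(2C)$. Theorem IV.2 with $k=\lfloor n/(8\tau\log_2n)\rfloor$ gives $E_{\rm hid}\ge(2^k-1)/(2C)$. ∎

The separations are not caused by the differences between the classes $\mathcal F_\bullet(\gamma)$. The families of Theorems IV.2 and IV.4 lie in $\mathcal F_{\rm hid}(\gamma)$, so all three upper bounds apply to them.

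### B. Conditions for a polynomial exponent

The models of Theorem IV.2 have two special features. Their stability rests on a small excess in the switching rate, and two of their modes share an input matrix. We show that excluding either feature removes the doubly exponential behavior.

**Theorem V.2 (Margin in the dwell-time condition).** *Let $J>N_0$ be an integer and $\tau'=(1-N_0/J)\tau$. Suppose that each model in $\mathcal F$ satisfies $\max_i\|\Theta_i\|\le\gamma$ and is $(\gamma,\lambda)$-stabilizable under hidden switching in $\mathcal S(\tau',J)$. Then $\mathcal F$ is $(\Gamma,\zeta)$-stabilizable under hidden switching in $\mathcal S(\tau,N_0)$, where (4) holds with $D=\binom{d+J}{J}^p$ and $\kappa=pJ$.*

*Proof.* Use $\mathcal S(\tau',J)$ in Steps 3 and 4 of Algorithm 1, and $\mathcal S(\tau,N_0)$ in Step 2. Lemma III.2 still applies. By the proof of Theorem III.5, it suffices to find witnesses, with (b) referring to $\mathcal S(\tau,N_0)$, in which each mode index occurs at most $J$ times.

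Consider a refuted record, with all fits taken within $\delta$. If no mode of the adopted model fits some sample, list that sample with every mode. Otherwise, cut the record greedily into maximal blocks that are each fitted by one mode, with starting times $t_0<t_1<\cdots$. By maximality, no single mode fits the samples with times in $[t_j,t_{j+1}]$.

If $t_{a+J}-t_a\ge J\tau'$ for every $a$, the resulting signal would belong to $\mathcal S(\tau',J)$ and explain the record. Hence $t_{a+J}-t_a<(J-N_0)\tau$ for some $a$. A signal in $\mathcal S(\tau,N_0)$ has fewer than $J$ switches in $(t_a,t_{a+J}]$. It is therefore constant on one of the blocks $[t_j,t_{j+1}]$ with $a\le j<a+J$. List these $J$ blocks with every mode. ∎

For fixed $p$ and $J$, the exponent is polynomial in $d$.

**Remark V.3 (Growing chatter bounds).** A fixed relative margin does not suffice if $N_0$ grows with $n$. In Theorem IV.2, take $g=2$ and $h\ge6$, and use the words $\ast\,c_{j,b}\,(0^\tau1^\tau)^{4h}$. On path $(j,-s_j)$, give all edges after the code the additional label $1$. A word has $10h+1$ runs, and a wrong choice allows this to be reduced to $2h+1$.

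By Hoeffding's inequality, for fewer than $e^{k/18}$ frames some $s$ differs from each chosen sign vector in at least $k/3$ places. Each frame then needs at most $7.5hk$ runs in more than $10hk\tau$ steps. So growth $2^{\lceil e^{k/18}\rceil-1}$ is forced within $\mathcal S(4\tau/3,15hk)$.

On the other hand, under the linear gain no walk survives 92 complete laps from a hub within $\mathcal S(10\tau/9,90hk)$. The model-based overshoot for this larger class is thus at most $C^n$. The two classes are related as in Theorem V.2, with $J$ equal to six times the smaller chatter bound. •

The second condition is of the same kind as the one used for input design in [1, Sec. IV-B].

**Theorem V.4 (Separated input matrices).** *Let $\beta\in(0,1]$ and $\mathcal F\subseteq\mathcal F_{\rm hid}(\gamma)$. Suppose that every model in $\mathcal F$ satisfies $\|B_i-B_j\|\ge\beta$ for $i\ne j$. Then $\mathcal F$ is $(\Gamma,\zeta)$-stabilizable under hidden switching, with*

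$$\ln\Gamma\le Cp^2d^2\ln(\gamma pd/\beta).$$

The proof, given in Appendix B, adds small deterministic perturbations to the inputs of Algorithm 1. These ensure that every consistent model labels most of the relevant samples correctly.

## VI. Conclusions

We have bounded the optimal overshoot for stabilizing unknown switched linear systems under an average dwell-time condition. In the setting of Theorem V.1, its exponent is linear in the dimension when the modes are labeled. It is polynomial, of degree between $p-5$ and $p$, when the switching instants are announced. It is nearly exponential when nothing is reported. The last regime occurs already with three modes, and is avoided by uniformly separated input matrices or by a fixed margin with a fixed chatter bound.

The factor $n^5$ in the second regime and the logarithm in the third remain open. So do hidden switching with two modes or with a minimum dwell time, and the optimal exponents when $\gamma$ is independent of $n$. Another open problem is to attain the polynomial exponents with efficient computation.

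## Appendix

### A. Proof of Theorem IV.4

*Construction.* Let $N=k\ell$ and $T=\tau(2N+2)$. The modes are $\mathsf L,\mathsf C_+,\mathsf C_-,\mathsf I,\mathsf T_0,\dots,\mathsf T_k$, and the *type* of a mode is its letter. A *frame* is a word

$$\mathsf L^\tau\;\mathsf C_{b_1}^\tau\mathsf I^\tau\cdots\mathsf C_{b_N}^\tau\mathsf I^\tau\;\mathsf T_i^\tau,\qquad b\in\{\pm1\}^N,\quad0\le i\le k.\tag{6}$$

This assigns a type to each position $a\in\mathbb Z_T$, counted from zero. The $j$th segment of type $\mathsf C$ starts at $t_j=(2j-1)\tau$, and the last segment starts at $t_*=T-\tau$.

The state consists of a cycle $\xi\in\mathbb R^{T}$, a register $r\in\mathbb R^{N+1}$, and scalars $y$ and $\phi$. The inputs are $u_0,\dots,u_N$. The register has coordinates $(i,a)\in\{1,\dots,k\}\times\mathbb Z_\ell$ and one spare coordinate. For $v\in\mathbb Z_\ell^k$, let $\mathbf 1_v$ be the indicator vector of $\{(i,v_i):1\le i\le k\}$.

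Consider two permutations of the register. The first maps $(1,a)$ to $(1,a+1)$ and fixes the other pairs. The second maps $(i,a)$ to $(i-1,a)$, cyclically in $i$. Let each multiply the spare coordinate by its sign. Both matrices are then special orthogonal, so they have real orthogonal $\tau$th roots $P$ and $Q$.

Model $s\in\mathbb Z_\ell^k$ is defined as follows, where all unspecified successor values are zero.

- Every mode sets $\xi_{a+1}^+=\xi_a$ for the positions $a$ of its own type, except that $\mathsf L$ sets $\xi_1^+=g\xi_0$.
- $\mathsf L$ sets $r^+=\xi_{\tau-1}\mathbf 1_0$.
- $\mathsf C_\pm$ adds $\pm u_j$ to $\xi^+_{t_j+1}$ for $j=1,\dots,N$. Moreover, $\mathsf C_+$ sets $r^+=\lambda Pr$ and $\mathsf C_-$ sets $r^+=\lambda r$.
- $\mathsf I$ sets $r^+=\lambda Qr$.
- $\mathsf T_0$ sets $\phi^+=u_0$ and adds $\phi$ to $\xi^+_{t_*+3}$.
- $\mathsf T_i$, for $i\ge1$, sets $\phi^+=u_0$, subtracts $\phi$ from $\xi^+_{t_*+3}$, and sets $y^+=r_{(i,s_i)}$.

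The segments of types $\mathsf C$ and $\mathsf I$ in (6) together map $\mathbf 1_0$ to $\lambda^{2N\tau}\mathbf 1_{v(b)}$, where

$$v_i(b)=\big|\{j:\ j\equiv i\ (\mathrm{mod}\ k),\ b_j=+1\}\big|\bmod\ell.$$

The map $b\mapsto v(b)$ is onto $\mathbb Z_\ell^k$.

*A model-based controller.* Choose $b^*$ with $v(b^*)=s$, and apply

$$u_j=b_j^*\xi_{t_j}\quad(j\ge1),\qquad u_0=\begin{cases}\xi_{t_*+1},&|y|>Tq,\\-\xi_{t_*+1},&|y|\le Tq.\end{cases}$$

Fix $c\in\mathbb Z_T$ and follow the value $W(t)=\xi_{t+c}(t)$, whose position at time $t$ is $t+c$. Let $V(t)=|W(t)|$, except that $V(t)=\max\{|W(t)|,|\phi(t)|\}$ at position $t_*+2$. Then

$$V(t+1)\le2V(t)+q,\tag{7}$$

with $g$ in place of $2$ at position $0$. If the type of $\sigma(t)$ differs from that of the position, then $V(t+1)\le q$.

Let $T^*=(N_0+3)T$. We claim that every interval of length $T^*$ contains a time at which $V\le C^nq$. The interval contains $N_0+2$ complete laps starting at position $0$, and we may assume that the types match throughout them. The signal then switches at all $(N_0+2)T/\tau-1$ interior segment boundaries. By (2), it has at most $N_0+1$ other switches in these laps. So one lap is a frame (6).

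In that lap, let $W_0$ be the value of $W$ at position $\tau-1$. There are three cases.

1. If $b_j\ne b_j^*$ for some $j$, then $|W|\le q$ at position $t_j+1$.
2. If $|W_0|\le2T\lambda^{-T}q$, the claim holds at position $\tau-1$.
3. Otherwise, consider $y$ at position $t_*+1$. It is within $Tq$ of zero if the frame ends in $\mathsf T_0$, and within $Tq$ of $\lambda^{2N\tau}W_0$ if it does not. The threshold separates these cases, so $u_0$ has the canceling sign. Hence $|W|\le3q$ at position $t_*+3$.

This proves the claim. Together with (7), it gives $\|\xi(t)\|\le C^ng^Cq$ for $t\ge T^*$, and $\|\xi(t)\|\le C^ng^C(\|x(0)\|+q)$ for $t<T^*$. The other variables satisfy

$$\|r^+\|\le\lambda\|r\|+\sqrt k\,\|\xi\|+q,\quad|y^+|\le\|r\|+q,\quad|\phi^+|\le\|\xi\|+q,\quad\|u\|\le\|\xi\|.$$

Since $T^*\le Cn$ and all matrix entries are at most $g$ in modulus, the model belongs to $\mathcal F_{\rm hid}(C^ng^C)$.

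*Forced growth.* Let $\mathsf T_-$ be the auxiliary mode obtained from $\mathsf T_1$ by setting $y^+=0$. It does not depend on $s$. Fix a controller, start from the basis vector of $\xi_0$, and announce the segment boundaries. Apply $\ell^k-1$ frames, each ending in $\mathsf T_0$ or $\mathsf T_-$, and follow $W(t)=\xi_t(t)$.

At position $t_j$, choose $b_j$ such that $|W+b_ju_j|\ge|W|$. At position $t_*$ we have $\phi=0$, because the preceding mode is $\mathsf I$. Hence $\mathsf T_0$ and $\mathsf T_-$ produce the same next state, and the same input $u_0$ at position $t_*+1$. At position $t_*+3$, they yield $W+u_0$ and $W-u_0$, respectively. Choose the mode that gives the larger modulus. Then $|W|$ grows by at least a factor $g$ per frame.

Now choose $s$ different from all vectors $v(b)$ that occurred. In each frame ending in $\mathsf T_-$, select $i$ with $s_i\ne v_i(b)$. The register is a multiple of $\mathbf 1_{v(b)}$ at position $t_*$, and zero during the rest of the frame. Thus $\mathsf T_i$ also produces $y^+=0$, and can replace $\mathsf T_-$ without changing the trajectory. The resulting signal switches once every $\tau$ steps and is admissible. ∎

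### B. Proof of Theorem V.4

Let $D=p^2d(d+1)$. As before, the samples of each episode are divided by its value of $R$. For $\alpha\in\mathbb R^d$, let $\alpha^u$ denote its last $m$ entries.

*Choice of the perturbation.* For each set $S$ of at most $d$ samples from the stored records, let

$$G_S=\eta^2I+\sum_{(z,y)\in S}zz^\top,$$

and let $\alpha_S$ maximize $\|\alpha^u\|$ subject to $\alpha^\top G_S\alpha\le1$. While at most $D$ records are stored, there are at most $N_s=(DH+1)^d$ such sets. By Lemma III.3, each input can be perturbed by at most $\delta R/\gamma$ so that the new normalized vector $z$ satisfies

$$|\alpha_S^\top z|\ge\frac{\delta\|\alpha_S^u\|}{\gamma N_s}\qquad\text{for all }S.\tag{8}$$

No perturbation is used if $R=0$. Define

$$\mu=\frac{\delta\beta}{4\gamma N_s\sqrt{\gamma^2+d}},\qquad\theta=\frac{\delta}{5\gamma^2(d+2)},\qquad\eta=\min\Big\{\frac{\mu^{d+1}}{2(3\gamma\sqrt d)^d},\frac{\theta^{d+2}}{(d+2)!}\Big\}.$$

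Suppose that $D+1$ episodes are refuted, and consider the first $D+1$ of them.

*Few samples are mislabeled.* Let $\|\alpha\|\le2\gamma$ and $\|\alpha^u\|\ge\beta/2$. We claim that at most $d$ of these episodes contain a sample with $|\alpha^\top z|\le2\eta$.

Otherwise, take such vectors $z_1,\dots,z_{d+1}$ from different episodes, in order of time. Let $S_j$ consist of the first $j$ of these samples. For $j\le d$ we have $\alpha^\top G_{S_j}\alpha\le4\eta^2(\gamma^2+d)$, so $\|\alpha^u_{S_j}\|\ge\beta/(4\eta\sqrt{\gamma^2+d})$. By (8) and the Cauchy–Schwarz inequality,

$$\frac{\det G_{S_{j+1}}}{\det G_{S_j}}=1+z_{j+1}^\top G_{S_j}^{-1}z_{j+1}\ge(\alpha_{S_j}^\top z_{j+1})^2\ge\frac{\mu^2}{\eta^2}.$$

Thus $\det G_{S_{d+1}}\ge\mu^{2d+2}/\eta^2$. However, $\|z_j\|\le2\gamma$ gives $\det G_{S_{d+1}}\le(9\gamma^2d)^d$. This contradicts the choice of $\eta$.

Consequently, if a mode $\hat\Theta_j$ of a model in $\mathcal F$ satisfies $\|\hat B_j-B_i\|\ge\beta/2$, then it fits samples of the true mode $i$ within $\eta$ in at most $d$ of the episodes. To see this, take $\alpha=(\hat\Theta_j-\Theta_i)^\top e$, where $e$ is a leading left singular vector of $\hat B_j-B_i$.

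*Counting.* Let $\Theta^k$ be the model of the $k$th refuted episode. Let $\pi_k(i)$ index its input matrix nearest to the true $B_i$. Its other input matrices are at distance at least $\beta/2$ from $B_i$. The signal $\pi_k\circ\sigma$ is admissible, so record $k$ contains a sample $(z_k,y_k)$, generated by some true mode $i_k$, such that

$$\|y_k-\Theta^k_{\pi_k(i_k)}z_k\|>\delta.$$

Some $i$ equals $i_k$ for more than $pd(d+1)$ indices, and we keep only those. For each kept index $l$, every earlier kept sample is fitted within $\eta$ by a mode of $\Theta^l$. By the previous step, the mode $\pi_l(i)$ does so with at most $(p-1)d$ exceptions.

Select the largest index, discard its exceptions, and repeat on the remaining smaller indices. Each repetition uses up at most $pd$ indices, so we obtain $d+2$ indices such that

$$\|y_k-\Theta^l_{\pi_l(i)}z_k\|\le\eta\qquad\text{whenever }k<l.$$

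Choose $e$ by Lemma III.3 for their $d+2$ large residuals. The affine functions $\vartheta\mapsto(e^\top y_k-\vartheta z_k)/(5\gamma^2)$ lie in a space of dimension $d+1$. Evaluated at the points $e^\top\Theta^l_{\pi_l(i)}$, they contradict Lemma III.4.

Hence at most $D$ episodes are refuted. Since $\ln(1/\eta)\le Cd^2\ln(\gamma pd/\beta)$, Lemma III.2 gives the result. ∎
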